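# Sparse Robust Graphs Below the Maximum Robustness Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Panagou found the fewest edges in an $r$-robust or $(r,r)$-robust graph on $n$ nodes when $r=\lceil n/2\rceil$, the largest possible level. This paper treats lower levels.

(a) For $r\ge3$ and $2r-1\le n\le 3r-1$, the sparsest $r$-robust graph has $r(n+r-2)/2$ edges, up to an additive error of at most $n-2r+1$. We find the exact value when $n\le 2r+3$ and $r\ge 11$.

(b) For $r\ge2$ and $n\ge 2r+1$, an $(r,r)$-robust graph has at least $\lfloor(2r-1)n/2\rfloor$ edges. This is attained when $n=2r+1$ and $r\neq3$, when $n=2r+2$, and when $n-2r+1$ divides $2r-1$. The minimum is $rn+O(r^{2/3}n)$ uniformly in $n$. For fixed $r$ and $n\to\infty$, the least average degree lies between $2r-1$ and $2r-1+\min\{1,38/\sqrt r\}+o(1)$.

**Index Terms.** Resilient consensus, network robustness, extremal graphs.

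## I. Introduction

In the W-MSR algorithm, each agent discards the most extreme values it receives and averages the rest. Whether the normal agents then agree depends on the communication graph. A $(2F+1)$-robust graph suffices when each normal agent has at most $F$ Byzantine neighbors. When there are at most $F$ malicious agents in total, $(F+1,F+1)$-robustness is necessary and sufficient [3].

Links are costly, and the required level is usually set by the threat rather than by the size of the network. This leads to the question: *how few edges give a prescribed robustness level on a prescribed number of nodes?* Write $m_r(n)$ and $m_{r,r}(n)$ for the fewest edges in an $r$-robust and an $(r,r)$-robust graph on $n$ nodes. Both require $n\ge2r-1$.

The closest work is that of Lee and Panagou [1], [2], who settled the two smallest orders:

$$m_r(2r-1)=\frac{3r(r-1)}2,\qquad m_r(2r)=\Big\lfloor\frac{r(3r-2)+2}2\Big\rfloor,$$

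$$m_{r,r}(2r-1)=\binom{2r-1}2,\qquad m_{r,r}(2r)=2r(r-1)+\Big\lceil\frac r2\Big\rceil .$$

They name other robustness levels as future work. For larger $n$, the results of [1] and [3] give $m_r(n)\ge\max\{rn/2,\,3r(r-1)/2\}$ and $m_{r,r}(n)\ge(r-1)n$. Upper bounds come from preferential attachment, which spends $r$ and $2r-1$ edges per added node, respectively [3].

Other studies concern $(2,2)$-robust graphs [4], $F$-elemental graphs [5], circulant graphs [6] and random graphs [7], [8]. The problem is also related to internal partitions of regular graphs [9], [10].

*Contributions.* Put $k=n-2r+1$, so that [1] covers $k\in\{0,1\}$.

1. For $r\ge3$ and $0\le k\le r$, we determine $m_r(n)$ to within $k$ edges, using explicit graphs. The value is exact when $k\le4$ and $r\ge 2k+3$ (Theorem 1).
2. For $r\ge2$ and every $k\ge2$, we raise the lower bound on $m_{r,r}(n)$ to $\lfloor(2r-1)n/2\rfloor$. Equality holds for $k=2$ with $r\ne3$, for $k=3$, and for $k\mid 2r-1$ (Theorem 2).
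3. For fixed $r\ge2$ and large $n$, we obtain $(r,r)$-robust graphs with at most $rn+o(n)$ edges, about half the cost of preferential attachment. The number of edges per node exceeds our lower bound by at most $19/\sqrt r+o(1)$ (Theorem 2).

Section II gives the definitions. Sections III and IV contain the lower bounds and constructions for $r$-robustness, and Sections V and VI do the same for $(r,r)$-robustness. Section VII compares edge counts, and Section VIII concludes. Two longer proofs are in the Appendix.

## II. Background and Problem Statement

### A. Notation

Graphs $G=(V,E)$ are simple and undirected, with $n=|V|$. The degree of $v$ is $d(v)$, and $d_A(v)$ is its number of neighbors in $A$. The numbers of adjacent and nonadjacent pairs inside $A$ are $e(A)$ and $\bar e(A)$. A *hub* is a node adjacent to all others. Throughout, $r\ge2$ and

$$n=2r-1+k,\qquad k\ge0 .$$

### B. Robustness

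A node of $S\subseteq V$ is *exposed* in $S$ if it has at least $r$ neighbors outside $S$. A nonempty set with no exposed node is *sealed*. In these terms the definitions of [3] read as follows.

**Definition 1.** A graph is *$r$-robust* if it has no two disjoint sealed sets. It is *$(r,r)$-robust* if any two disjoint sets that each contain an unexposed node together contain at least $r$ exposed nodes.

Every $(r,r)$-robust graph has minimum degree at least $2r-2$ ([3]; see also [1, Cor. 2]).

### C. Problem Statement

Following [1], a graph with $m_r(n)$ or $m_{r,r}(n)$ edges and the corresponding robustness is a *minimal edge robust graph* (MERG).

**Problem 1.** For $r<\lceil n/2\rceil$, determine $m_r(n)$ and construct $r$-MERGs.

**Problem 2.** For $r<\lceil n/2\rceil$, determine $m_{r,r}(n)$ and construct $(r,r)$-MERGs.

We address Problem 1 for $n\le 3r-1$ and Problem 2 for all $n$.

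## III. Bounds on Edge Counts for $r$-MERGs

Say that $A\subseteq V$ *spreads* if it meets every sealed set. These are the contagious sets of $r$-neighbor bootstrap percolation. The edge count in the first lemma is the one used in [1, Lemmas 2 and 5].

**Lemma 1.** *If $A$ spreads, the nodes outside $A$ can be listed so that each has at least $r$ neighbors among $A$ and the earlier nodes. Hence*

$$|E|\ge e(A)+r(n-|A|).\tag{1}$$

*In an $r$-robust graph, every sealed set spreads and has at least $r$ nodes, and every set of at least $r+k$ nodes spreads.*

*Proof.* If $A\ne V$ spreads, then $V\setminus A$ is not sealed, so one of its nodes has $r$ neighbors in $A$. Add that node to $A$ and repeat.

In an $r$-robust graph, sealed sets spread by definition. A set of at least $r+k$ nodes omits at most $r-1$ nodes, so it is sealed. A set of fewer than $r$ nodes therefore has a sealed complement and cannot itself be sealed. ∎

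The proofs in [1] begin by finding a large clique. We use a densest set instead.

**Lemma 2.** *Suppose $1\le a<n$ and every set of $a$ nodes spreads. Then some spreading set $B$ of $a+1$ nodes has $d_B(u)\ge r$ for all $u\in B$. Consequently,*

$$2|E|\ge r(a+1)+2r(n-a-1).$$

*Proof.* Choose $A$ of size $a$ with $e(A)$ largest. By Lemma 1, some $w\notin A$ has $d_A(w)\ge r$. Put $B=A\cup\{w\}$. For $u\in B$ we have $e(B\setminus\{u\})\le e(A)$, so $d_B(u)\ge d_B(w)\ge r$. Now apply (1) to $B$. ∎

Taking $a=r+k$ gives a bound valid at every order.

**Lemma 3.** *Every $r$-robust graph satisfies $2|E|\ge r(n+r-2)$.*

At $k=0$ this is already the exact value found in [1]. The next lemma, proved in Appendix A, adds the correction needed for small $k$.

**Lemma 4.** *If $r\ge3$ and $1\le k\le r$, every $r$-robust graph satisfies*

$$2|E|\ge r(n+r-2)+\min\{k,3\}.$$

## IV. Construction of Sparse $r$-Robust Graphs

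Let $0\le k\le r$ and $t=r-k$. For a graph $H$ on $r$ nodes, form $G(H)$ by adding $n-r$ independent nodes, each adjacent to all of $H$. The even-order construction of [1] has this form.

Call a graph *$t$-firm* if, for all disjoint nonempty node sets $P_1,P_2$, there are $u_1\in P_1$ and $u_2\in P_2$ such that the number of neighbors of $u_1$ outside $P_1$ plus the number of neighbors of $u_2$ outside $P_2$ is at least $t$.

**Lemma 5.** *If $H$ is $t$-firm and has degree sum $r(t-1)+\xi$, then $G(H)$ is $r$-robust and $2|E|=r(n+r-2)+\xi$.*

*Proof.* Suppose $S_1,S_2$ are disjoint and sealed. Both meet $H$, since each added node has $r$ neighbors in $H$. Apply firmness to $P_i=S_i\cap V(H)$.

Each of the $r+k-1$ added nodes is adjacent to $u_1$ and $u_2$ and lies outside $S_1$ or outside $S_2$. So the two counts of outside neighbors in $G(H)$ sum to at least $t+r+k-1=2r-1$. One of $u_1,u_2$ is exposed, a contradiction.

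Finally, $2|E|=2r(r+k-1)+r(t-1)+\xi=r(n+r-2)+\xi$. ∎

For $m\ge2p+1$, the cycle power $C_m^p$ joins the nodes of $\mathbb Z_m$ at cyclic distance at most $p$. Cycle powers are used in [10, Thm. 4] to exclude certain degree-constrained partitions, and the next lemma is of the same kind.

**Lemma 6.** *The graph $C_m^p$ is $2p$-firm.*

*Proof.* Choose $u_1\in P_1$ and $u_2\in P_2$ joined by an arc whose interior avoids $P_1\cup P_2$. Label the arc $u_1=0,1,\dots,h=u_2$.

If $h>p$, each of $u_1,u_2$ has $p$ neighbors in the interior of the arc. If $h\le p$, each has $h$ outside neighbors on the arc. They also have the $2(p-h)$ common neighbors $h-p,\dots,-1$ and $h+1,\dots,p$, each outside $P_1$ or outside $P_2$. In both cases the total is at least $2p$. ∎

We now state the first main result.

**Theorem 1.** *Let $r\ge3$, $0\le k\le r$ and $n=2r-1+k$. Then*

$$\Big\lceil\frac{r(n+r-2)+\min\{k,3\}}2\Big\rceil\le m_r(n)\le\frac{r(n+r-2)}2+k .$$

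*If $r-k$ is even or $r\ge2k+3$, then also*

$$m_r(n)\le\Big\lceil\frac{r(n+r-2)+k}2\Big\rceil,\tag{2}$$

*and equality holds in (2) when, in addition, $k\le4$.*

*Proof.* The lower bound is Lemmas 3 and 4. For the upper bounds we construct $t$-firm graphs $H$ and apply Lemma 5.

If $H$ has minimum degree at least $t-1$, any $u_2\in P_2$ has at least $t-|P_2|$ neighbors outside $P_2$. It then suffices to find

$$u_1\in P_1\text{ with at least }|P_2|\text{ neighbors outside }P_1.\tag{3}$$

By symmetry, this settles every pair in which one of the sets contains a hub of $H$.

**Case $t\ge2$.** Write $t=2p+j+1$ with $j=1$ for even $t$ and $j=2$ for odd $t$. Let $H$ be $C_{r-j}^p$ together with $j$ hubs. Its minimum degree is at least $t-1$. For a pair avoiding the hubs, Lemma 6 gives a total of at least $2p+2j\ge t$. So $H$ is $t$-firm. The hubs have degree $t-1+k$ and the other nodes have degree $t-1$, so $\xi=jk$.

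**Case $t\le1$.** For $t=0$, take $H$ edgeless, so that $\xi=r=k$. For $t=1$, take a star. It is connected, hence $1$-firm, and $\xi=2(r-1)=2k$.

These two cases prove the general upper bound, and (2) for even $t$.

**Case $r\ge2k+3$.** Let the complement of $H$ be the disjoint union of:

- an isolated node $h$;
- a clique on a set $I$ of $k+1$ nodes;
- a graph on the other $r-k-2\ge k+1$ nodes, with maximum degree at most $k$ and $\lfloor k(r-k-2)/2\rfloor$ edges.

Then $H$ has minimum degree at least $t-1$, the node $h$ is a hub, and $\xi\in\{k,k+1\}$. It remains to consider pairs $P_1,P_2$ avoiding $h$.

If both sets meet $I$, choose $u_1,u_2\in I$. They have the same $t-1$ neighbors. Each of these counts at least once and $h$ counts twice, giving at least $t$.

Otherwise, assume $P_2\cap I=\emptyset$. A node of $P_1\cap I$ is adjacent to all of $P_2$, so it satisfies (3). If $P_1\cap I$ is also empty, any $u_1\in P_1$ has at least $|P_2|-k$ neighbors in $P_2$ and $k+1$ neighbors in $I$, so it satisfies (3). This proves (2).

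For $k\le3$, the lower bound equals (2). For $k=4$ it does too, because $r(n+r-2)=r(3r+1)$ is even. ∎

For $r\ge5$, the cases $k=0,1$ recover the edge counts of [1, Thm. 1].

## V. Bounds on Edge Counts for $(r,r)$-MERGs

At $n=2r$, about half the nodes of an $(r,r)$-MERG have degree $2r-2$ [1]. At larger orders, even one such node forces almost $rn$ edges.

**Lemma 7.** *Let $k\ge2$. If an $(r,r)$-robust graph has a node of degree $2r-2$, then*

$$|E|\ge r(n-1)-1=\frac{(2r-1)n+k-3}{2}.$$

*Proof.* Call a node *light* if its degree is $2r-2$. We use the following form of Definition 1.

(∗) If $S$ has an unexposed node and at most $x$ exposed nodes, then every set $S'$ disjoint from $S$ has at least $\min\{r-x,|S'|\}$ exposed nodes.

**Step 1: every nonempty clique of at most $r$ light nodes lies in an $r$-clique.** Let $Q$ be any clique with $|Q|<r$ that contains a light node $v$. Extend $Q$ to an $r$-set $S$ by adding neighbors of $v$. Then $v$ is unexposed in $S$. By (∗), some node outside $S$ is adjacent to all of $S$, and it enlarges $Q$. Repeating this proves the claim.

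Choose an $r$-clique $K$ with the largest number $z\ge1$ of light nodes and, subject to that, the smallest degree sum. Its light nodes are unexposed. By (∗), every set of at least $r$ nodes disjoint from $K$ has at least $z$ exposed nodes. Applied to $V\setminus K$, this shows that $K$ has at least $z$ common neighbors.

**Step 2: every common neighbor $u$ of $K$ has $d(u)\ge2r$.** Suppose $d(u)\le2r-1$. If some $y\in K$ had $d(y)>d(u)$, then $y$ would not be light, and replacing it by $u$ would contradict the choice of $K$.

So all nodes of the $(r+1)$-clique $K'=K\cup\{u\}$ have degree at most $2r-1$. Thus $K'$ is sealed, and at most $(r+1)(r-1)<r^2$ edges leave it. However, $V\setminus K'$ has $r+k-2\ge r$ nodes. By (∗) it has at least $r$ exposed nodes, which send at least $r^2$ edges to $K'$. This is a contradiction.

**Step 3: counting.** Fix a set $C$ of $z-1$ common neighbors of $K$. Starting from $V\setminus K$, repeatedly delete an exposed node that is not in $C$. This is possible while at least $r$ nodes remain. After $k$ deletions we are left with a set $T\supseteq C$ of $r-1$ nodes, and

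$$e(V\setminus T)\ge\binom r2+rk .$$

Let $T$ contain $q$ light nodes. Removing one node from each nonadjacent pair of them leaves a clique of at least $q-\bar e(T)$ light nodes. Step 1 then gives $q-\bar e(T)\le z$.

By Step 2, the degrees in $T$ sum to at least $(r-1)(2r-1)+(z-1)-q$. The number of edges meeting $T$ is this degree sum minus $e(T)=\binom{r-1}2-\bar e(T)$. Therefore

$$|E|\ge\binom r2+rk+(r-1)(2r-1)-\binom{r-1}2-1=r(n-1)-1. \qquad ∎$$

## VI. Construction of Sparse $(r,r)$-Robust Graphs

### A. Explicit Graphs

The first construction exploits nodes with equal neighborhoods, a device familiar from work on internal partitions [9], [10].

**Lemma 8.** *A complete multipartite graph with minimum degree at least $2r-1$ is $(r,r)$-robust.*

*Proof.* Let $S_1,S_2$ be disjoint, each with an unexposed node, and let $|S_1|\le|S_2|$. An unexposed node has at least $r$ neighbors in its set, so $|S_1|>r$. It suffices to show that each part $P$ contains at least $|P\cap S_1|$ exposed nodes of $S_1$ or $S_2$.

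This is clear if all nodes of $P\cap S_1$ are exposed. Otherwise $|S_1\setminus P|\ge r>|S_2\setminus P|$. Then $|P\cap S_2|>|P\cap S_1|$, and every node of $P\cap S_2$ is exposed. ∎

**Lemma 9.** *If $k=2$ and $r\ne3$, or if $k=3$, there is an $(r,r)$-robust graph with $\lfloor(2r-1)n/2\rfloor$ edges.*

*Proof.* Let $S_1,S_2$ denote disjoint sets, each with an unexposed node.

**Case $k=2$.** Let the complement of $G$ consist of $r$ isolated nodes and a nonbipartite $2$-regular graph on $r+1$ nodes. The latter exists because $r\ne3$. Then $|E|=2r^2-1$, as required.

The minimum degree is $2r-2$, so $|S_i|\in\{r,r+1\}$. Hence every hub in $S_1\cup S_2$ is exposed, and we are done unless some hub lies in neither set.

In that case $|S_1|=|S_2|=r$, and the two sets cover all other nodes. Some edge of the complement has both ends in the same $S_i$. Each end has at most one nonneighbor among the $r+1$ nodes outside $S_i$, so it is exposed. With the remaining $r-1$ hubs, this gives enough exposed nodes.

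**Case $k=3$.** Let the complement consist of disjoint triangles and at most one cycle of length $4$ or $5$, covering all $n=2r+2$ nodes. A $4$-cycle is needed only when $n\ge10$. The graph is $(2r-1)$-regular, so $|S_1|=|S_2|=r+1$.

A node is unexposed exactly when both its nonneighbors lie in the other set. A triangle contains at most one such node, a $4$-cycle at most four, and a $5$-cycle at most three. The total is at most $n/2+1=r+2$, so at least $r$ nodes are exposed. ∎

### B. Graphs of Arbitrary Order

If all nontrivial eigenvalues of a $d$-regular graph have absolute value at most $\lambda$, then every set $S$ satisfies the standard mixing inequality

$$\sum_{v\in V}\big(d_S(v)-d|S|/n\big)^2\le\lambda^2|S|.\tag{4}$$

There is an absolute constant $C_0$ such that, for every even $d$ with $4\le d\le n-2$, some $d$-regular graph on $n$ nodes has $\lambda\le C_0\sqrt d$. This follows from the bounds for random regular graphs in [11] for $d\le n^{2/3}$ and in [12] for $n^{2/3}\le d\le n/2$. For $d>n/2$, take complements.

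**Lemma 10.** *For an absolute constant $C$ and all $n\ge2r$, we have $m_{r,r}(n)\le rn+Cr^{2/3}n$.*

*Proof.* Let $\theta$ be the least even integer at least $Ar^{2/3}$, where $A$ is a large constant, and put $d=2r+\theta$. If $d\ge n-1$, use the complete graph and Lemma 8. Otherwise take a $d$-regular graph as above.

If it is not $(r,r)$-robust, some set $S$ with $|S|\le n/2$ has fewer than $r$ exposed nodes and a nonempty set $T$ of unexposed nodes. Each node of $T$ has more than $r+\theta$ neighbors in $S$. Hence $|S|>r+\theta$, and

$$|T|\ge|S|-r\ge\frac{\theta|S|}{r+\theta}.$$

Each node of $T$ contributes at least $\theta^2/4$ to (4). So $\theta^3\le4C_0^2(2r+\theta)(r+\theta)$, which fails for every $r$ once $A$ is large enough. ∎

For large $n$ the error term can be made much smaller. The construction grows the graph from a small expander and is given in Appendix B.

**Lemma 11.** *For every fixed $r\ge2$,*

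$$\limsup_{n\to\infty}\frac{m_{r,r}(n)}n\le r-\frac12+\min\Big\{\frac12,\frac{19}{\sqrt r}\Big\}.$$

Together these lemmas give the second main result.

**Theorem 2.** *Let $r\ge2$, $k\ge2$ and $n=2r-1+k$. Let $j$ be the remainder of $n$ modulo $k$.*

*(a) We have*

$$\Big\lfloor\frac{(2r-1)n}2\Big\rfloor\le m_{r,r}(n)\le\frac{(2r-1)n+j(k-j)}2 .$$

*For $k\ge3$, the floor may be replaced by a ceiling.*

*(b) The lower bound is attained if $k=2$ and $r\neq3$, if $k=3$, or if $k\mid2r-1$.*

*(c) Uniformly in $n$ and $r$, $m_{r,r}(n)=rn+O(r^{2/3}n)$.*

*(d) For fixed $r$ and $n\to\infty$,*

$$2r-1-o(1)\le\frac{2m_{r,r}(n)}n\le2r-1+\min\Big\{1,\frac{38}{\sqrt r}\Big\}+o(1).$$

*Proof.* Either all degrees are at least $2r-1$, or Lemma 7 applies. This gives the lower bounds in (a).

For the upper bound, apply Lemma 8 with $\lfloor n/k\rfloor$ parts of size $k$ and, if $j>0$, one part of size $j$. The degree sum is $(2r-1)n+j(k-j)$.

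Part (b) follows from Lemma 9 and the case $j=0$. Parts (c) and (d) follow from (a) and Lemmas 10 and 11. ∎

In particular, both problems are solved exactly at the second-highest level.

**Corollary 1.** *For $n\ge19$ and $r=\lceil n/2\rceil-1$,*

$$m_r(n)=\Big\lceil\frac{r(n+r-2)+n-2r+1}2\Big\rceil,\qquad m_{r,r}(n)=\Big\lfloor\frac{(2r-1)n}2\Big\rfloor .$$

**Remark 1.** For $k\ge4$, Lemma 7 shows that an $(r,r)$-robust graph with exactly $(2r-1)n/2$ edges is regular. It then has no internal partition, that is, no split into two nonempty sets in which every node has at least half its neighbors on its own side. Exact equality for large $n$ is therefore tied to DeVos's question about such graphs [9], [10], which we do not address.

## VII. Comparison with Other Graphs

Table I gives intervals containing the minimum edge count for $n=105$. The earlier lower bounds are those quoted in Section I. The earlier upper bounds come from attaching nodes, as in [3], to the MERGs of [1] on $2r$ nodes.

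**Table I.** Edge counts for $n=105$.

| $r$ | $k$ | $m_r$, earlier | $m_r$, Theorem 1 | $m_{r,r}$, earlier | $m_{r,r}$, Theorem 2 |
|---|---|---|---|---|---|
| 52 | 2 | 3978–4057 | 4031 | 5355–5433 | 5407 |
| 46 | 14 | 3105–3727 | 3429–3434 | 4725–5346 | 4778–4802 |
| 36 | 34 | 1890–3097 | 2504–2519 | 3675–4881 | 3728–3774 |

In the range of Theorem 1, an added node costs about $r/2$ edges on average, whereas preferential attachment spends $r$. For $(r,r)$-robustness and large $n$, it costs between $r-\frac12$ and $r$ edges, whereas preferential attachment spends $2r-1$.

## VIII. Conclusion

We determined the minimum size of $r$-robust graphs to within $n-2r+1$ edges for $r\ge3$ and $n\le3r-1$. For $(r,r)$-robust graphs, we found the leading term for large $r$ at every order, and exact values for several infinite families.

We do not determine $m_r(n)$ for $n\ge3r$, and the additive gaps in Theorems 1 and 2 remain outside the stated exact cases. The graphs in Lemmas 10 and 11 rely on random regular or biregular graphs, so explicit versions would be useful.

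## IX. Appendix

### A. Proof of Lemma 4

Put $\xi=2|E|-r(n+r-2)$, and suppose that $\xi<\min\{k,3\}$.

Take $B$ from Lemma 2 with $a=r+k$. List the other nodes as $w_1,\dots,w_{r-2}$ by Lemma 1, and let $b_i\ge r$ count the neighbors of $w_i$ in $B\cup\{w_1,\dots,w_{i-1}\}$. Then

$$\xi=\sum_{u\in B}\big(d_B(u)-r\big)+2\sum_{i=1}^{r-2}(b_i-r).\tag{5}$$

Call a node *heavy* if its degree is at least $2r-1$. Since $d(w_i)\le(r+1)+(r-2-i)$, no $w_i$ is heavy. Since $d(u)\le d_B(u)+r-2$ for $u\in B$, all heavy nodes lie in

$$Z=\{u\in B:d_B(u)>r\},\qquad |Z|\le\xi\le2 .$$

**Step 1: if a clique $I$, possibly empty, lies in a sealed $r$-set, then some heavy node is adjacent to all of $I$.**

Suppose not, and choose a sealed $r$-set $S\supseteq I$ with $e(S)$ largest. As $S$ spreads, some $u\notin S$ is adjacent to all of $S$. This node is not heavy.

For $y\in S\setminus I$, the set $(S\setminus\{y\})\cup\{u\}$ is sealed. Indeed, $u$ has $r-1$ neighbors in it, and each retained node gains $u$ and loses at most $y$. By maximality, $d_S(y)=r-1$. So $S$ is a clique, and (1) gives $\xi\ge rk$, a contradiction.

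**Step 2: there are two heavy nodes.**

If there were no sealed $r$-set, every set of $r+k-1$ nodes would spread, and Lemma 2 would give $\xi\ge r\ge3$. So a sealed $r$-set exists, and Step 1 with $I=\emptyset$ gives a heavy node. By (5), every $b_i$ equals $r$.

Put $L=B\setminus Z$. For adjacent $x,y\in L$, the set $A=B\setminus\{x,y\}$ satisfies

$$e(A)+r(n-|A|)=e(B)-(2r-1)+r^2=|E|+1 .$$

Thus $A$ does not spread. Its complement has $r$ nodes, so that complement is a sealed $r$-set containing $x$ and $y$. Every node of $L$ has a neighbor in $L$, because $r>|Z|$. So Step 1 applies to each node and each edge in $L$.

A node $z\in Z$ has at least

$$k-(d_B(z)-r)-(|Z|-1)\ge k-\xi\ge1$$

nonneighbors in $L$. By Step 1, it cannot be the only heavy node.

Hence there are two heavy nodes $z_1,z_2$, and $\xi=2$ and $k\ge3$. Each $z_i$ has $k-1$ nonneighbors in $B$ and is adjacent to every $w_j$. Let $M_i$ be its set of nonneighbors in $L$, so $|M_i|\ge k-2$. By Step 1, the sets $M_1,M_2$ are disjoint and no edge joins them.

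**Step 3: a partition into two sealed sets.**

We color nodes red and blue. A red node is *good* if it has at least $k-1$ blue nonneighbors. A blue node is *good* if it has at least two red nonneighbors.

Color $M_1\cup\{z_2\}$ red and $M_2\cup\{z_1\}$ blue. Each of these nodes has at least $k-1$ nonneighbors of the other color, so it is good.

Following Lovász [13], color the rest of $B$ so as to minimize

$$(k-1)\,\bar e(\text{red})+2\,\bar e(\text{blue}).$$

Each of these remaining nodes has exactly $k$ nonneighbors in $B$. Recoloring one that is not good would lower the displayed quantity. Thus all of $B$ is good.

If fewer than $k$ nodes were blue, every red node would be a nonneighbor of $z_1$, giving $|B|\le2k-2$. If fewer than three were red, every blue node would be a nonneighbor of $z_2$, giving $|B|\le k+1$. Both contradict $|B|=r+k+1$. So at most $r+1$ nodes are red and at most $r+k-2$ are blue.

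Now color $w_1,w_2,\dots$ in order, keeping these two size bounds. Each $w_i$ has $k+i$ earlier nonneighbors, so at least one color makes it good.

If one class is already full, use the other color. The node $w_i$ has exactly $r$ earlier neighbors, and these include the differently colored $z_1$ and $z_2$. It therefore has at most $r-1$ neighbors in the full class, which makes it good.

The final classes have $r+1$ and $r+k-2$ nodes. Goodness says that every node has at most $r-1$ neighbors in the other class. Both classes are sealed, a contradiction. ∎

### B. Proof of Lemma 11

Fix an integer $\ell\ge4$, and put

$$\rho=\max\{r,576\},\qquad\Delta=3\rho+2,\qquad g=10\rho\Delta^{\ell+1},\qquad N=\Delta^{g+1}.$$

All degrees will be at most $\Delta$, so a ball of radius $g$ has at most $N$ nodes. The $O(1)$ terms below depend only on $r$ and $\ell$.

**Step 1: the seed.** We use the following result [14, Thm. 4(i) and Lemma 5]. For fixed degrees $d_U\ge d_W\ge3$, a uniformly random simple bipartite biregular graph has two properties with probability tending to one as its order grows:

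- its second eigenvalue is at most $\sqrt{d_U-1}+\sqrt{d_W-1}+o(1)$;
- every ball of a given fixed radius contains at most one cycle.

Take $d_U=2\rho+\lceil24\sqrt\rho\,\rceil\le3\rho$ and $d_W=\lfloor3\rho/2\rfloor$. For every large integer $\tau$, we obtain a graph $\Gamma_0$ with sides of sizes $|U|=d_W\tau$ and $|W|=d_U\tau$. Its second eigenvalue satisfies $\lambda\le3\sqrt\rho$, and its cycles of length at most $g$ are node-disjoint.

Delete one edge from each such cycle. The resulting *seed* $\Gamma$ has girth greater than $g$, and each node has lost at most one edge.

**Claim.** *Suppose $S\subseteq U\cup W$ has $|S\cap W|\le|W|/2$, and fewer than $\rho$ of its nodes have at least $\rho$ neighbors outside $S$ in $\Gamma$. Then $|S|<4\rho$.*

Let $T$ consist of the other nodes of $S$. Each has at most $\rho$ neighbors outside $S$ in $\Gamma_0$. The bipartite form of (4) in $\Gamma_0$ is

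$$\sum_{u\in U}\Big(d_S(u)-d_U\frac{|S\cap W|}{|W|}\Big)^2\le\lambda^2|S\cap W|,$$

and it also holds with the sides exchanged.

For $u\in T\cap U$, the bracket is at least $d_U/2-\rho\ge4\lambda$. Hence

$$|S\cap U|\le|S\cap W|/16+\rho .$$

Since $|W|\le3|U|$, this is at most $|U|/6$ for large $\tau$. For a node of $T\cap W$, the corresponding bracket is then at least $5d_W/6-\rho\ge\lambda$. Hence

$$|S\cap W|\le|S\cap U|+\rho .$$

The two inequalities give $|S|\le49\rho/15$, proving the claim.

**Step 2: growth.** We add nodes one at a time and preserve the girth by joining only distant nodes, in the manner of Erdős and Sachs [15]. A *slot* at a node permits one further edge there. There are two settings, with different target degrees $D$.

- (i) $D=2r$, and every seed node has one slot.
- (ii) $D=2r-1$ and $r\ge576$. Every node of $W$ has $2r-1-d_W\ge r/2-1$ slots, and the nodes of $U$ have none.

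Choose the smallest $\tau$ for which the seed has at least $(2r-D+3/\ell)n$ slots. For large $n$, the seed has fewer than $n$ nodes. Give its nodes *depth* $0$.

Until there are $n$ nodes, find a depth $j\in\{0,\dots,\ell\}$ at which at least $(r+1)N$ nodes have a free slot. Choose *parents* among these nodes, pairwise at distance greater than $g$, as follows.

- If $j<\ell$, add a *weak* node of depth $j+1$, joined to $r$ parents. It receives $D-r$ slots.
- If $j=\ell$, add a *strong* node of depth $0$, joined to $r+1$ parents. It receives $D-r-1$ slots.

Each parent spends one slot, and no cycle of length at most $g$ is created.

We check that the process does not stall. Let $n_j$ count the weak nodes of depth $j$. A weak node has at most $r$ slots, so $n_1\ge\dots\ge n_\ell$, and there are at most $n_\ell\le n/\ell$ strong nodes.

A weak node lowers the number of free slots by $2r-D$, and a strong node lowers it by $2r-D+2$. At least $n/\ell$ free slots therefore remain at all times. For large $n$ this exceeds $(\ell+1)(r+1)N\Delta$, so a suitable depth always exists.

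Finally, we raise the minimum degree to $2r-1$. While two nodes of smaller degree are at distance greater than $g$, join them. At most $N$ such nodes then remain. Complete their degrees one edge at a time. For the other end of each edge, use a new node of degree at least $2r-1$ at distance greater than $g$. This is possible for large $n$.

The resulting graph $G$ has girth greater than $g$, and all its degrees lie between $2r-1$ and $\Delta$.

**Step 3: robustness.** Suppose $G$ is not $(r,r)$-robust. One set $S$ of a violating pair has $|S\cap W|\le|W|/2$. It contains an unexposed node and fewer than $r$ exposed nodes.

Let $Z$ consist of the seed nodes and the exposed nodes of $S$. By the claim, $|Z|<5\rho$. Let $Q$ be the set of strong nodes in $S\setminus Z$.

Every node of $S\setminus Z$ has a parent in $S$, and every node of $Q$ has two. Starting at any node of $S$ and following parents within $S$, we reach $Z\cup Q$ in at most $\ell$ steps.

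Suppose $|Q|\ge5\rho$, and let $Q'$ consist of its $5\rho$ earliest nodes. From each node of $Q'$, follow two parent paths in $S$, beginning with different parents, until they reach $Z\cup Q$. They end in $Z\cup Q'$.

These paths, together with $Z$, form a subgraph $J$ with at most $10\rho(\ell+1)\le g$ nodes. Counting parent edges at their children gives

$$|E(J)|\ge|V(J)|-|Z|+5\rho>|V(J)|.$$

So $J$ contains a cycle, contradicting the girth.

Hence $|Z\cup Q|<10\rho$, and $|S|\le10\rho\Delta^{\ell+1}=g$. Thus $S$ induces a forest. An unexposed node has at least $r$ neighbors in $S$, so its tree has at least $r$ leaves. Each leaf has at least $2r-2\ge r$ neighbors outside $S$ and is exposed. This is a contradiction.

**Step 4: edge count.** In setting (i), the seed has $3n/\ell+O(1)$ nodes. Therefore

$$2|E|\le2rn+3\Delta n/\ell+O(1).$$

Letting $n\to\infty$ and then $\ell\to\infty$ gives the bound $r$.

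In setting (ii), we have

$$|U|\le\tfrac34|W|\le\frac{3(1+3/\ell)n}{2(r-2)}+O(1),$$

$$2|E|\le(2r-1)n+(24\sqrt r+2)|U|+O(1).$$

The same limits give

$$\limsup_{n\to\infty}\frac{m_{r,r}(n)}n\le r-\frac12+\frac{18\sqrt r+3/2}{r-2}\le r-\frac12+\frac{19}{\sqrt r}.$$

For $r<576$ we have $19/\sqrt r>1/2$, so setting (i) already gives the stated bound. ∎
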